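\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\Cdot}{\boldsymbol{\cdot}}

\title{A counting proof of the distribution formula for linear combinations
of lattice polynomials of independent uniform variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marichal and Kojadinovic expressed, as a sum of divided differences, the distribution of a linear combination
of lattice polynomials (a Lov\'asz extension, or discrete Choquet integral) of $n$ independent variables
uniform on $[0,1]$. We prove their formula by counting. The $r$th moment is an average over the $(n+r)!$
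equally likely orderings of $n+r$ uniform variables, and the moments determine the distribution. The proof
needs no Hermite--Genocchi formula, no integration over simplices, and no induction on the dimension, and it
allows repeated arguments in the divided differences.
\end{abstract}

%------------------------------------------------------------------ Section 1
\section{Introduction}

Let $X_1,\ldots,X_n$ be independent and uniform on $[0,1]$, and let $h$ be a real linear combination of lattice
polynomials, that is, of expressions built from the variables with $\min$ and $\max$. We are interested in the
law of $Y_h:=h(X_1,\ldots,X_n)$.

This law was found by Marichal and Kojadinovic \cite{MK08} (see also \cite{KM09}). Their main result writes
$\E[g^{(n)}(Y_h)]$ as a sum of $n!$ divided differences of $g$ whenever $g^{(n-1)}$ is absolutely continuous;
the moments and the distribution function follow. They cut the cube into $n!$ simplices and quote the
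Hermite--Genocchi formula on each one. That formula carries the difficulty, since it is itself the result for
linear combinations of order statistics. The shortest complete proof known to us adds to this reduction the
usual inductive evaluation of the $n$-fold Hermite--Genocchi integral \cite[\S 9]{deB05}. The distribution on
a single simplex has also been obtained from signed decompositions and exponential variables \cite{DK68},
characteristic functions \cite{Ali73}, and Laplace transforms \cite{Las14}; see the survey \cite{Mar26}.

In this note we replace both the reduction and the integral by one count. The value of $h$ is an average over
a uniform threshold, so the $r$th moment of $Y_h$ is the expectation of a product involving $r$ thresholds.
This product depends only on how the thresholds and the $X_j$ are ordered, and all orderings are equally
likely. Listing them proves the formula when $g$ is a power, and the theorems of Taylor and Weierstrass extend
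it to every admissible $g$. The same count gives the explicit moment formula, for which \cite{MK08} needs a
further argument on maximal chains.

The ingredients are classical. The threshold representation is Choquet's \cite{Cho53}. Evaluating an integral
by ranking additional uniform points is the argument known as Bayes' billiards \cite[\S 8.3]{BH14}. Our use of
Taylor's formula is Peano's kernel argument \cite[\S 9]{deB05}. It is also well known that the moments of a
B-spline, and those of a linear form on a simplex, are multiples of complete symmetric polynomials (see
\cite{Bal11,BGOO20,CS66}), and in \cite[\S 3]{KM09} the moments of $Y_h$ are reduced to moments of spacings.
Our contribution is only to apply the ranking argument to the threshold representation, which yields the whole
sum of divided differences at once.

Section 2 gives the threshold representation. Section 3 contains the results of \cite{MK08} with their new
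proofs. Section 4 applies the count to the covariance of two aggregation functions.

We fix $n\geqslant 1$, put $[n]:=\{1,\ldots,n\}$, and let $\Sn$ be the set of permutations of $[n]$. As in
\cite{MK08}, $v_h(A)$ is the value of $h$ at the characteristic vector of $A\subseteq[n]$, and
$$
h_i^{\sigma}:=v_h(\{\sigma(1),\ldots,\sigma(i)\})\qquad(\sigma\in\Sn,\ 0\leqslant i\leqslant n).
$$

%------------------------------------------------------------------ Section 2
\section{Lattice polynomials and thresholds}

A \emph{lattice polynomial} is a function $p:[0,1]^n\to[0,1]$ obtained from the coordinates $x_1,\ldots,x_n$ by
finitely many applications of $\wedge=\min$ and $\vee=\max$. From now on, $h$ is an arbitrary real linear
combination of lattice polynomials; it need not be monotone. Note that $h_0^{\sigma}=v_h(\varnothing)=0$.

For $u\in[0,1]$, the indicator function of $(u,\infty)$ is nondecreasing, so it commutes with $\wedge$ and
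$\vee$. Hence $v_p(\{j: x_j>u\})$ equals $1$ if $p(\mathbf{x})>u$ and $0$ otherwise. Integrating in $u$ and
taking linear combinations, we get
\begin{equation}\label{eq:level}
h(\mathbf{x})=\int_0^1 v_h(\{j: x_j>u\})\,\mathrm{d}u\qquad(\mathbf{x}\in[0,1]^n).
\end{equation}

%------------------------------------------------------------------ Section 3
\section{Moments and distribution functions}

Let $\mathcal{A}^{(n)}$ consist of the functions $g\in C^{n-1}(\R)$ for which $g^{(n-1)}$ is absolutely
continuous on bounded intervals. On the null set where $g^{(n)}$ does not exist we give it arbitrary real
values, subject only to Borel measurability.

The \emph{divided difference} $\Delta[g:a_0,\ldots,a_n]$ is the coefficient of $x^n$ in the polynomial of degree
at most $n$ that interpolates $g$ at $a_0,\ldots,a_n$, counted with multiplicity. (This standard definition
agrees with the recursive one; see \cite{deB05}.) If the $a_i$ are not all equal, it is therefore a linear
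combination of the numbers $g^{(k)}(a_i)$ with $k<n$, whose coefficients do not depend on $g$. If they are all
equal, it is $g^{(n)}(a_0)/n!$.

We need the classical identity
\begin{equation}\label{eq:power}
\Delta[(\Cdot)^{n+r}:a_0,\ldots,a_n]
=\sum_{0\leqslant i_1\leqslant\cdots\leqslant i_r\leqslant n}a_{i_1}\cdots a_{i_r}\qquad(r\geqslant 0),
\end{equation}
where the sum is $1$ for $r=0$. To see it, note that the interpolant of $x^{n+r}$ is its remainder on division
by $\omega(x):=\prod_{i=0}^n(x-a_i)$. The left side is thus the coefficient of $1/x$ in the expansion at
infinity of $x^{n+r}/\omega(x)=x^{r-1}\prod_{i=0}^n(1+a_i/x+a_i^2/x^2+\cdots)$, and this coefficient is the
right side.

Here is the main result of \cite{MK08}.

\begin{thm}\label{thm:main}
For every linear combination $h$ of lattice polynomials and every $g\in\mathcal{A}^{(n)}$,
\begin{equation}\label{eq:main}
\E[g^{(n)}(Y_h)]=\sum_{\sigma\in\Sn}\Delta[g:h_0^{\sigma},\ldots,h_n^{\sigma}].
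\end{equation}
\end{thm}

\begin{proof}
Let $r\geqslant 0$ and take $r$ further independent uniform variables $U_1,\ldots,U_r$ on $[0,1]$. By
\eqref{eq:level},
\begin{equation}\label{eq:thresholds}
\E[Y_h^r]=\E\Big[\prod_{k=1}^r v_h(\{j: X_j>U_k\})\Big].
\end{equation}
List all $n+r$ variables in decreasing order. Ties have probability zero and the $(n+r)!$ lists are equally
likely. To choose a list is to choose the order $\sigma$ of the $X$'s, the order of the $U$'s, and the numbers
$i_1\leqslant\cdots\leqslant i_r$ of $X$'s that precede the successive $U$'s. The product in
\eqref{eq:thresholds} is then $h_{i_1}^{\sigma}\cdots h_{i_r}^{\sigma}$, for each of the $r!$ orders of the
$U$'s. Hence
$$
\frac{(n+r)!}{r!}\,\E[Y_h^r]
=\sum_{\sigma\in\Sn}\ \sum_{0\leqslant i_1\leqslant\cdots\leqslant i_r\leqslant n}
h_{i_1}^{\sigma}\cdots h_{i_r}^{\sigma}.
$$
By \eqref{eq:power}, this is \eqref{eq:main} for $g(x)=x^{n+r}$.

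For general $g$, fix an interval $[a,b]$ containing the values of $v_h$, and so, by \eqref{eq:level}, those of
$Y_h$. Subtracting from $g$ a polynomial of degree less than $n$ changes neither $g^{(n)}$ nor the divided
differences, so by Taylor's formula we may assume that
\begin{equation}\label{eq:taylor}
g^{(k)}(x)=\int_a^x\frac{(x-t)^{n-1-k}}{(n-1-k)!}\,g^{(n)}(t)\,\mathrm{d}t\qquad(0\leqslant k<n).
\end{equation}
Each divided difference in \eqref{eq:main} is then either $g^{(n)}(0)/n!$ or the integral of $g^{(n)}$ against
a fixed bounded function on $[a,b]$. Their sum is therefore $\int g^{(n)}\,\mathrm{d}\mu$ for a finite signed
measure $\mu$ on $[a,b]$ that does not depend on $g$. By the first paragraph, $\mu$ has the same moments as
$Y_h$. Since polynomials are dense in $C[a,b]$, $\mu$ is the law of $Y_h$. So the expectation in
\eqref{eq:main} exists and equals the sum.
\end{proof}

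Grouping the same lists differently gives the moment formula of \cite{MK08}.

\begin{prop}\label{prop:moments}
For every integer $r\geqslant 1$,
$$
\E[Y_h^r]=\binom{n+r}{r}^{-1}\sum_{[n]=A_0\supseteq A_1\supseteq\cdots\supseteq A_r}\
\prod_{k=1}^r\binom{|A_{k-1}|}{|A_k|}^{-1}v_h(A_k).
$$
\end{prop}

\begin{proof}
In \eqref{eq:thresholds}, let $A_k$ be the set of those $j$ for which $X_j$ exceeds the $k$th smallest of the
$U$'s. A list with prescribed sets $A_1\supseteq\cdots\supseteq A_r$ is obtained by ordering the $U$'s and each
of the $r+1$ blocks of $X$'s that they separate. The number of such lists is
$$
r!\,|A_r|!\,\prod_{k=1}^r(|A_{k-1}|-|A_k|)!=r!\,n!\,\prod_{k=1}^r\binom{|A_{k-1}|}{|A_k|}^{-1},
$$
and each contributes $v_h(A_1)\cdots v_h(A_r)/(n+r)!$.
\end{proof}

We turn to the distribution function. Let $x_+^m$ be $x^m$ for $x>0$ and $0$ for $x\leqslant 0$. We take the
$n$th derivative of $x_+^n$ to be $n!\,x_+^0$, also at $x=0$.

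\begin{thm}\label{thm:cdf}
For every $y\in\R$,
$$
\Pr[Y_h\leqslant y]=1-\frac{1}{n!}\sum_{\sigma\in\Sn}\Delta[(\Cdot-y)_+^n:h_0^{\sigma},\ldots,h_n^{\sigma}].
$$
\end{thm}

\begin{proof}
As in \cite{MK08}, take $g(x)=(x-y)_+^n/n!$ in Theorem~\ref{thm:main}. The left side of \eqref{eq:main} becomes
$\Pr[Y_h>y]$.
\end{proof}

\begin{rem}
\begin{enumerate}
\item[(i)] Let $D$ be the set of those $\sigma$ for which $h_0^{\sigma}=\cdots=h_n^{\sigma}=0$. The kernel in
\eqref{eq:taylor} is the $k$th derivative in $x$ of $(x-t)_+^{n-1}/(n-1)!$. Reading off $\mu$, we see that the
law of $Y_h$ consists of a mass $|D|/n!$ at $0$ and a part with density given almost everywhere by
$$
\frac{1}{(n-1)!}\sum_{\sigma\notin D}\Delta[(\Cdot-t)_+^{n-1}:h_0^{\sigma},\ldots,h_n^{\sigma}].
$$
If $D$ is empty, as it is whenever $v_h([n])\neq 0$, this is the density found in \cite{MK08}, and our
conventions on $n$th derivatives play no role. The absolute continuity asserted there does require $D$ to be
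empty: $X_1-(X_1\wedge X_2)$ vanishes with probability $1/2$.

\item[(ii)] The Hermite--Genocchi formula is now a corollary. Given $a_0,\ldots,a_n$, let
$h(\mathbf{x})=\sum_{i=1}^n(a_i-a_{i-1})\,x_{(i)}$, where the lattice polynomial $x_{(i)}$ is the $i$th largest
coordinate. Then $h$ is symmetric and $h_i^{\sigma}=a_i-a_0$. Applying \eqref{eq:main} to $g(a_0+\Cdot)$ and
dividing by $n!$ gives
$$
\int_{1\geqslant x_1\geqslant\cdots\geqslant x_n\geqslant 0}
g^{(n)}\Big(a_0+\sum_{i=1}^n(a_i-a_{i-1})x_i\Big)\,\mathrm{d}\mathbf{x}=\Delta[g:a_0,\ldots,a_n].
$$
\end{enumerate}
\end{rem}

%------------------------------------------------------------------ Section 4
\section{Application to the comparison of aggregation functions}

Suppose that two linear combinations of lattice polynomials, $h$ and $f$, aggregate the same independent
uniform scores. Their covariance measures how far they agree, and it comes from the same count. Use the
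threshold $U_1$ for $h$ and $U_2$ for $f$, and group the lists as in Proposition~\ref{prop:moments}, keeping the
two orders of $U_1,U_2$ apart. This gives
$$
\E[Y_hY_f]=\sum_{B\subseteq A\subseteq[n]}\frac{|B|!\,(|A|-|B|)!\,(n-|A|)!}{(n+2)!}\,
\big(v_h(A)\,v_f(B)+v_h(B)\,v_f(A)\big).
$$

\begin{exmp}
Take the Choquet integral $h$ of \cite[\S 4]{MK08}. Here $n=3$, and $v_h$ has the values $0.1$, $0.6$, $0.9$ on
the singletons, $0.9$ on each pair, and $1$ on $[3]$. Let $f(\mathbf{x})=x_1\wedge x_2\wedge x_3$, so that $v_f$
vanishes except on $[3]$. Proposition~\ref{prop:moments} gives $\E[Y_h]=73/120$ and $\E[Y_f]=1/4$, while
$$
\E[Y_hY_f]=\frac{2\cdot 1.6+2\cdot 2.7+6\cdot 2}{120}=\frac{103}{600}.
$$
The covariance of the aggregated score with the worst score is therefore $47/2400$.
\end{exmp}

\end{document}
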